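# Exact Risk and Sampling-Free Optimal Estimation for Non-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions among groups of varying size form a non-uniform hypergraph. Nie et al. (2026) fit a shared latent space model to such data with CINE, a method that samples the absent hyperedges. They bound its mean squared error by $\log^3 n$ times an error level that grows as the sampling budget shrinks. For the same estimator, we remove the factor $\log^3n$, identify the exact leading constant, and sharpen the intercept bounds. Each higher order needs only $\log^2 n$ expected hyperedges and sampled candidates, instead of $n\log n$. We then prove a local minimax lower bound and attain it, constant included, with an algorithm that samples no absent hyperedge. Its running time is nearly linear in the number of nodes and present hyperedges. Asymptotically, therefore, accuracy need not be traded for computation time in this model.

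## 1 Introduction

Latent space models explain the links of a network through unobserved positions of its nodes (Hoff et al. 2002). When interactions involve groups of several sizes, one set of positions can serve all sizes, and every order of hyperedge contributes information about it. The obstacle is computational. On $n$ nodes the likelihood has $\binom nm$ terms of order $m$, and in sparse data nearly all of them concern groups that never interacted.

Nie et al. (2026) address this obstacle with CINE. The method uses the $\mu_m$ hyperedges expected at order $m$, together with about $B_m$ absent ones drawn with the help of an order-two fit. Their main result (their Theorem 2) bounds the mean squared error of the positions by $C\log^3n\,\min_m\omega_m$, where $\omega_m\asymp n/\mu_m+n/B_m$. It bounds the error of the order-$m$ intercept by $C\sqrt{\omega_m\log n}$. It requires $\mu_m$ and $B_m$ to be at least a large multiple of $n\log n$ at every order. The position bound thus gives no consistency at logarithmic degrees, the conditions exclude rare large groups, and the optimal accuracy is left open.

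Other work does not settle these points. For graphs, Ma et al. (2020) obtain Frobenius rates for penalized and projected fits, Xie and Xu (2023) construct efficient one-step estimators for dot product graphs, and Li et al. (2023) and Tian et al. (2026) derive limit laws for the likelihood maximized over a bounded set. Wu et al. (2024) study a constrained likelihood for a different hypergraph model, and Huang and Gu (2026) treat iterative estimators in latent factor models. Sampling of absent links goes back at least to Raftery et al. (2012) and is used for hypergraphs by Fritz et al. (2025). Its exact effect is known for regression in fixed dimension (Fithian and Hastie 2014; Wang et al. 2021). CINE differs in that it minimizes a nonconvex loss over an unbounded space of growing dimension, and its sampling design depends on data that it also fits.

Our analysis rests on two observations. First, a node with a large fitted position always costs more likelihood than it gains, even if many nodes move together. This reduces the unconstrained problem to a local one with no logarithmic loss in the leading term. Second, the sum over all candidate hyperedges is determined, to high precision, by polylogarithmically many moments of the positions. This is the principle of fast summation (Greengard and Rokhlin 1987), and related approximations have been used for graph likelihoods (Rastelli et al. 2018; Jia and Benson 2019; Li and Smith 2026).

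We make four contributions. (i) We show that the mean squared error of CINE is of exact order $\min_m\omega_m$, and we find its leading constant. (ii) We reduce the required number of higher-order hyperedges and samples from $n\log n$ to $\log^2n$, and we improve the intercept bounds by a polynomial factor in the degree. (iii) We prove a sharp local minimax lower bound. (iv) We attain that bound in near-linear time, which removes the term $n/B_m$ altogether.

## 2 Methodology

### 2.1 Shared Latent Space Model

We use the model of Nie et al. (2026). Fix a latent dimension $r$ and a finite set of orders $\mathcal M$ containing $2$. Let $\Omega_m$ be the set of $m$-subsets of $[n]$, called candidates. Sums over $e$ run over $\bigcup_{m\in\mathcal M}\Omega_m$, and inside such a sum $m$ means $|e|$. A parameter $\theta=(Z,\beta)$ consists of positions $z_1,\dots,z_n\in\mathbb R^r$, the rows of $Z$, and intercepts $\beta_m$. With $\kappa_m=\{r\binom m2\}^{-1/2}$, put

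$$
s_e(Z)=\kappa_m\sum_{\{i,j\}\subseteq e}z_i^\top z_j,\qquad \eta_e(\theta)=\beta_m+s_e(Z),\qquad p_e(\theta)=\operatorname{logit}^{-1}\eta_e(\theta).
$$

The indicators $A_e$ are independent Bernoulli variables with means $p_e=p_e(\theta^*)$, and the truth is centered: $\sum_iz_i^*=0$. Let $E_m^+$ be the set of present hyperedges of order $m$, and let $E^+=\bigcup_mE_m^+$. The model is invariant under orthogonal maps, so we measure error by

$$
\operatorname{dist}(Z,Z')=\min_{O^\top O=I_r}\|ZO-Z'\|_{\rm F}.
$$

### 2.2 Estimation with Negative Sampling

CINE first computes a centered minimizer $\widetilde Z$ of the order-two Bernoulli loss. For $m>2$, let $m'$ be the next smaller order in $\mathcal M$. With a fixed $\epsilon\in(0,1]$, define the proposal

$$
q_m(e;Z)=\frac{\epsilon}{\binom nm}+\frac{1-\epsilon}{\binom{n-m'}{m-m'}}\cdot
\frac{\sum_{f\in\Omega_{m'},\,f\subseteq e}\exp\{\kappa_{m'}s_f(Z)/\kappa_m\}}{\sum_{f\in\Omega_{m'}}\exp\{\kappa_{m'}s_f(Z)/\kappa_m\}}.\tag{1}
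$$

A Poisson$(B_m)$ number of draws from $q_m(\cdot\,;\widetilde Z)$ selects the candidates independently, with probabilities $\pi_e=1-\exp\{-B_mq_m(e;\widetilde Z)\}$. At order two, $B_2=\infty$ and $\pi_e=1$. Let $N_e$ indicate that $e$ is absent and selected. The CINE estimator $(\widehat Z,\widehat\beta)$ minimizes

$$
\widehat\ell(\theta)=\sum_e(A_e+N_e)\Big[\log\{1+\exp(\eta_e(\theta)-\log\pi_e)\}-A_e\{\eta_e(\theta)-\log\pi_e\}\Big]\tag{2}
$$

subject only to $\sum_iz_i=0$. Taking every $B_m=\infty$ gives the full loss and the full estimator.

### 2.3 Computation without Sampling

The data enter the full loss only through a sum over $E^+$. The remaining sum over all candidates can be computed without listing them. We count operations in real arithmetic.

**Proposition 1 (Fast evaluation).** *Fix $M,\nu>0$. If all $|z_i|\le M$, the gradient of the full loss and the sums $\sum_{e\in\Omega_m}p_e(\theta)$ can be computed to accuracy $n^{-\nu}$ in $O(|E^+|+n\log^Cn)$ operations, where $C$ depends only on $r$ and $\mathcal M$.*

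Algorithm 1 combines this fact with a near-linear version of the two-stage scheme of Ma et al. (2020), whose first stage builds on Chatterjee (2015). Its tuning constants are specified in Section A.7. They depend only on $r$, $\mathcal M$, the target failure exponent, and the constants $L,c_p,c_1$ of Section 3.

**Algorithm 1: Sampling-free estimation (SAFE).**

1. Approximate the order-two adjacency matrix by a matrix of bounded rank and round its factors to a finite grid. Clip the entries, take logits, and double-center. Extract a rank-$r$ factor $Z^0$ with rows of norm at most $L+1$.
2. For each $m$, solve $\sum_{e\in\Omega_m}p_e(Z^0,\beta_m^0)=|E_m^+|$ for $\beta^0_m$.
3. Take $\lceil C\log n\rceil$ gradient steps on the full loss, using Proposition 1. The step size is $sn/|E^+|$ for the positions and $s/|E_m^+|$ for $\beta_m$, with a small constant $s$. After each step, project onto $\{|z_i|\le L+1,\ |\beta_m-\beta_m^0|\le1\}$.
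4. Center the positions to obtain $\check Z$. Repeat Step 2 at $\check Z$ to obtain $\check\beta$.

If a step is undefined, the algorithm returns zero.

## 3 Theory

Let $\mu_m=\sum_{e\in\Omega_m}p_e$ and $\varrho_m=\mu_m/\binom nm$. Define

$$
d_m=n^{m-1}\varrho_m,\qquad \omega_m=\frac1{d_m}+\frac n{B_m},\qquad D_m=\frac1{\omega_m},\qquad d=\sum_md_m,\qquad D=\sum_mD_m .
$$

The $\omega_m$ are the error levels of Nie et al. (2026). Up to constants, $d$ is the expected degree and $D$ is the effective degree after sampling. With $a_{ei}=\kappa_m\sum_{j\in e\setminus\{i\}}z_j^*$, the information about node $i$ in (2) is

$$
J_i=\sum_{e\ni i}w_ea_{ei}a_{ei}^\top,\qquad w_e=\frac{p_e(1-p_e)\pi_e}{p_e+(1-p_e)\pi_e}.
$$

Let $\pi_e^*$ and $J_i^*$ be the nonrandom versions obtained by putting $Z^*$ in place of $\widetilde Z$. Let $F_i$ be the version with $\pi_e=1$. The two constants in our results are

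$$
V=\sum_i\operatorname{tr}\{(J_i^*)^{-1}\},\qquad V_{\rm full}=\sum_i\operatorname{tr}(F_i^{-1}).
$$

**Assumption 1.** $\max_i|z_i^*|\le L$ and $\max_ep_e\le1-c_p$, for constants $L>0$ and $c_p\in(0,1)$.

**Assumption 2.** $Z^{*\top}Z^*/n\succeq c_1I_r$ for a constant $c_1>0$.

**Assumption 3.** $d_2\ge K\log n$, and $\min(\mu_m,B_m)\ge\log^2n$ for every $m>2$.

The first two are Assumptions 2 and 3 of Nie et al. (2026). The third keeps their condition at order two and weakens the others by a factor of order $n/\log n$. Throughout, $\nu>0$ is arbitrary and fixed, $K$ is a sufficiently large constant, and $n$ is sufficiently large. All constants depend only on $r,\mathcal M,L,c_p,c_1,\epsilon$ and $\nu$. Proofs are in the Supplementary Material.

### 3.1 Sampling Properties

The preliminary estimate is unconstrained, so the regularity of the proposal needs proof. Put $\bar\pi_m=\min(1,B_m/n^m)$.

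**Proposition 2 (Stability of the proposal).** *Under Assumptions 1–3, with probability at least $1-n^{-\nu}$, the estimate $\widetilde Z$ exists and has rows of norm at most $C$. On the same event there are numbers $\rho_j\in[d_2^{-1/2},C]$, determined by the order-two data, such that*

$$
\pi_e^*\asymp\bar\pi_m,\qquad |\log(\pi_e/\pi_e^*)|\le\sum_{j\in e}\rho_j,\qquad \sum_j\rho_j^2\le Cn/d_2.\tag{3}
$$

### 3.2 Nonasymptotic Error Bounds and Exact Risk

**Theorem 1 (Sharp error of CINE).** *Under Assumptions 1–3, with probability at least $1-n^{-\nu}$, the loss (2) has a centered minimizer, and every such minimizer satisfies*

$$
\frac1n\operatorname{dist}^2(\widehat Z,Z^*)\le\frac CD\le C\min_{m\in\mathcal M}\omega_m,\tag{4}
$$

$$
\min\{|\widehat\beta_m-\beta_m^*|,1\}\le C\sqrt{\omega_m\Big(\frac1D+\frac{\log n}n\Big)},\qquad m\in\mathcal M.\tag{5}
$$

*Moreover, $V\asymp n/D$ and, as $n\to\infty$,*

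$$
\operatorname{dist}^2(\widehat Z,Z^*)/V\longrightarrow1\quad\text{in probability}.\tag{6}
$$

*The statements include the full estimator, for which $D=d$ and $V=V_{\rm full}$.*

Bound (4) removes the factor $\log^3n$, and (6) shows that no further improvement is possible for CINE. In particular, CINE is consistent at logarithmic degrees.

Under the conditions of Nie et al. (2026), the right side of (5) tends to zero, so the truncation at one can be dropped. When all $D_m$ are comparable, (5) replaces their bound $\sqrt{\log n/D}$ by $1/D+\sqrt{\log n/(nD)}$.

**Remark 1.** Their theorem also covers every parameter with $\widehat\ell(\theta)\le\widehat\ell(\theta^*)$. For all such parameters, our proof gives $n^{-1}\operatorname{dist}^2(Z,Z^*)\le C\log^2(D)/D$ and $\min\{|\beta_m-\beta_m^*|,1\}\le C\sqrt{\omega_m}$. Both bounds are again stronger.

### 3.3 Optimality

Let $\mathcal N$ be the set of centered $Z$ with $\max_i|z_i-z_i^*|\le d^{-1/3}$.

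**Theorem 2 (Local minimax bound).** *Under Assumptions 1 and 2, if $d\ge K$, then every estimator $\bar Z$ satisfies*

$$
\sup_{Z\in\mathcal N}\mathbb E_{(Z,\beta^*)}\operatorname{dist}^2(\bar Z,Z)\ge\big(1-Cd^{-1/3}-C/n\big)V_{\rm full}.
$$

*The estimator may use the whole hypergraph and the true intercepts.*

**Corollary 1 (Efficiency of CINE).** *Under Assumptions 1–3, $V/V_{\rm full}\to1$ if $B_m/\mu_m\to\infty$ for all $m>2$. If instead $B_m=O(\mu_m)$ for some order with $d_m\asymp d$, then $\liminf V/V_{\rm full}>1$.*

A bounded budget ratio therefore costs CINE a constant factor. The next theorem shows that this cost is avoidable.

**Theorem 3 (Optimal estimation in near-linear time).** *SAFE uses $O(|E^+|\log n+n\log^Cn)$ operations. Under Assumptions 1–3, with the condition on $B_m$ omitted,*

$$
\mathbb E\operatorname{dist}^2(\check Z,Z^*)\le\Big(1+C\sqrt{\frac1d+\frac{\log n}n}\Big)V_{\rm full}.
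$$

*With probability at least $1-n^{-\nu}$, for all $m\in\mathcal M$,*

$$
\frac1n\operatorname{dist}^2(\check Z,Z^*)\le\frac Cd,\qquad |\check\beta_m-\beta_m^*|\le C\Big(\sqrt{\frac{\log n}{\mu_m}}+\frac1d\Big).
$$

The proof is uniform over $\mathcal N$, where $V_{\rm full}$ varies by a factor $1+O(d^{-1/3})$. Hence SAFE is asymptotically locally minimax with the exact constant. By comparison, CINE as implemented by Nie et al. (2026) spends order $n^2$ operations on each order-two gradient and order $n^{m'}$ on each proposal.

## 4 Discussion

In this model, a logarithmic degree at order two suffices to exploit every other order optimally, even an order with very few hyperedges. The sampling term $n/B_m$ is a real part of the error of CINE, but a near-linear algorithm can avoid it.

Our results are theoretical, and we make no claim about speed at moderate $n$. The exponent of $\log n$ in Proposition 1 grows with $r\max\mathcal M$, and SAFE needs bounds on the model constants. We do not claim that the term $1/d$ in the intercept bound is minimax. Growing orders, and the sequential variant CINE++, are not covered.

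## Supplementary Material

### A.1 Conventions and Concentration

"With high probability" (w.h.p.) means with probability at least $1-n^{-\nu'}$ for any prescribed $\nu'$, with constants depending on $\nu'$. Polynomially many such events may therefore be intersected. The constants $c,C$ do not depend on $K$. We choose $K$ after them and then take $n$ large. The symbol $o_K$ denotes a quantity that can be made arbitrarily small in this way.

We assume that (3) holds surely, by replacing $\pi$ with $\pi^*$ on the order-two event where it fails. This is not circular: Proposition 2 is deduced in Section A.5 from the case $\mathcal M=\{2\}$, in which (3) is trivial.

Probability inequalities are applied one order at a time, conditionally on the order-two data when $m>2$. The candidates of that order are then independent. We write $\mathbb E_\pi$ for the resulting term-by-term mean.

Put $\sigma_e=p_e/\{p_e+(1-p_e)\pi_e\}$ and $\delta_e(\theta)=\eta_e(\theta)-\eta_e(\theta^*)$. Then

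$$
\ell(\theta):=\widehat\ell(\theta)-\widehat\ell(\theta^*)=\sum_e\ell_e(\delta_e(\theta)),\qquad 
\ell_e(\delta)=(A_e+N_e)\log(1-\sigma_e+\sigma_e\mathrm e^\delta)-A_e\delta .
$$

Let $\xi_e=\ell_e'(0)$, $\chi_e=|\xi_e|\le1$ and $\hat w_e=\ell_e''(0)\le\chi_e$. Direct calculation gives

$$
\mathbb E_\pi\xi_e=0,\qquad \mathbb E_\pi\xi_e^2=\mathbb E_\pi\hat w_e=\tfrac12\mathbb E_\pi\chi_e=w_e,
$$

$$
|\ell_e'(\delta)|\le\mathrm e^{|\delta|}\chi_e,\qquad \mathrm e^{-|\delta|}\hat w_e\le\ell_e''(\delta)\le\mathrm e^{|\delta|}\hat w_e,\qquad|\ell_e'''|\le\ell_e''.
$$

Assumption 1 gives $p_e\asymp\varrho_m$, so $w_e\asymp\min(p_e,\pi_e)\asymp D_m/n^{m-1}$. Also $nD_m\ge c\log^2n$ and $K\log n\le D\le n^C$.

For a unit vector $v$, centering shows that the average of $(v^\top z_j^*)_+$ is half that of $|v^\top z_j^*|$, hence at least $c_1/(2L)$. Thus, for some $c_0>0$,

$$
\#\{j:v^\top z_j^*\ge c_0\}\ge c_0n\quad\text{for every unit }v.\tag{A.1}
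$$

It follows that $\sum_{e\in\Omega_m,e\ni i}a_{ei}a_{ei}^\top\asymp n^{m-1}I_r$. Therefore $J_i,J_i^*\asymp DI_r$ and $F_i\asymp dI_r$.

For $\Delta=(H,b)$, where $H$ has rows $h_i$, define

$$
\|\Delta\|_D^2=D\|H\|_{\rm F}^2+n\sum_mD_mb_m^2,\qquad l_e(\Delta)=b_m+\sum_{i\in e}a_{ei}^\top h_i .
$$

Let $\|\cdot\|_*$ be the dual norm.

**Lemma 1.** *Let $Y_e$ be a fixed function of $(A_e,N_e,\pi_e)$ with $|Y_e|\le C\chi_e$, and put $\mathring Y_e=Y_e-\mathbb E_\pi Y_e$. The function may also depend on the indices $i,j$ below. The following hold w.h.p.*

*(i) $|\sum_{e\in\Omega_m}\mathring Y_e|\le C\sqrt{nD_m\log n}$, and the sums $y_i=\sum_{e\in\Omega_m,e\ni i}\mathring Y_e$ satisfy*

$$
\max_i|y_i|\le C(\sqrt{D_m\log n}+\log n),\qquad\sum_iy_i^2\le CnD_m,\qquad\sum_iy_i^4\le CnD^2 .
$$

*(ii) The matrix with zero diagonal and entries $\sum_{e\supseteq\{i,j\}}\mathring Y_e$ has operator norm at most $C\sqrt D$.*

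*(iii) $|\sum_e(\hat w_e-w_e)l_e(\Delta)^2|\le CK^{-1/2}\|\Delta\|_D^2$ for all $\Delta$.*

*Proof.* (i) The first two bounds follow from Bernstein's inequality.

For the third, we use Talagrand's inequality in the form of Klein and Rio (2005). A sum $y$ of independent centered vectors of norm at most $C$ satisfies $|y|\le2\mathbb E|y|+C\sqrt{t\|\operatorname{Cov}y\|}+Ct$ with probability at least $1-\mathrm e^{-t}$. Here $\|\operatorname{Cov}y\|\le CD_m$ and $\mathbb E|y|\le C\sqrt{nD_m}$. Take $t=C\log n$.

For the fourth, split $y_i$ according to the rank of $i$ within $e$. Each of the $m$ pieces has independent coordinates. By Rosenthal's inequality, their $p$th absolute moments are at most $C_pD^{p/2}$. A second application shows that the centered sum of their fourth powers has $2p$th moment at most $C_pn^pD^{4p}$. Markov's inequality with large $p$ gives the bound.

(ii) Split by order and by the ranks of $i$ and $j$ within $e$. Each piece is a matrix with independent entries, whose row and column variance sums are at most $CD$.

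Its entries are w.h.p. at most $C\sqrt{D/\log n}$ in absolute value. For $D>\sqrt n$ this follows from Bernstein's inequality. For $D\le\sqrt n$, the sum $\sum_{e\supseteq\{i,j\}}\chi_e$ has mean $O(n^{-1/2})$, so Chernoff's bound makes it $O(1)$ w.h.p. Truncating at this level changes the means by an arbitrarily high power of $1/n$.

By Bandeira and van Handel (2016, Corollary 3.12), with symmetrization and dilation, a matrix of independent centered entries bounded by $b$, with variance sums at most $v$, has norm at most $C(\sqrt v+b\sqrt{\log n})$ w.h.p. This proves (ii).

(iii) In coordinates orthonormal for $\|\cdot\|_D$, the forms $\hat w_el_e^2$ are positive semidefinite and have norm at most $C/D+C/(nD_m)\le C/(K\log n)$. The sum of their means has norm at most $C$. The matrix Bernstein inequality (Tropp 2012) gives the claim. ∎

Let $\Xi_{ij}=\sum_{e\supseteq\{i,j\}}\chi_e$ and $W_{ij}=\sum_{e\supseteq\{i,j\}}\kappa_m\xi_e$ for $i\ne j$, with zero diagonals. Lemma 1 gives $\|W\|\le C\sqrt D$ and

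$$
\sum_{e\in\Omega_m,e\ni i}\chi_e\le C(D_m+\log n),\quad \sum_{e\in\Omega_m}\chi_e\le CnD_m,\quad |x^\top\Xi x|\le \frac{CD}n\|x\|_1^2+C\sqrt D\,|x|^2.\tag{A.2}
$$

### A.2 An Oracle Point and Local Curvature

Define

$$
g_i=\sum_{e\ni i}\xi_ea_{ei},\qquad u_i=-J_i^{-1}g_i,\qquad Z^\circ=Z^*+U,\qquad\theta^\circ=(Z^\circ,\beta^*),\qquad \zeta=\frac nD+\log n,
$$

where $U$ has rows $u_i$. By Lemma 1, w.h.p.

$$
\max_i|u_i|\le CK^{-1/2},\qquad\sum_i|u_i|^4\le Cn/D^2,\qquad\|U\|_{\rm F}^2\le Cn/D.\tag{A.3}
$$

**Lemma 2.** *Let $f_j$ be bounded vectors determined by the order-two data. Suppose that $|f_j-f_j^*|\le C\rho_j+t$ for bounded nonrandom $f_j^*$ and a possibly random $t\ge0$. Then w.h.p.*

$$
\Big|\frac1n\sum_jf_j^\top u_j\Big|\le C\sqrt{\frac{\zeta}{nD}}+\frac{Ct\sqrt{d_2}}D.\tag{A.4}
$$

*Moreover, $\|\nabla\ell(\theta^\circ)\|_*^2\le C\zeta$ w.h.p.*

*Proof.* By (3), $\|J_j-J_j^*\|\le CD\rho_j$. Split $g_j$ by order. Conditionally on the order-two data, Bernstein's inequality bounds the higher-order part of the average by $C\sqrt{\log n/(nD)}$. The same bound holds for the order-two part once $J_j^{-1}f_j$ is replaced by the nonrandom $(J_j^*)^{-1}f_j^*$. By Cauchy–Schwarz, (3) and Lemma 1(i), this replacement costs at most

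$$
\frac C{nD}\sum_j(\rho_j+t)|g_j^{(2)}|\le \frac{C(1+t\sqrt{d_2})}D,
$$

where $g_j^{(2)}$ is the order-two part of $g_j$. This proves (A.4).

Let $\hat J_{ij}=\sum_{e\supseteq\{i,j\}}\hat w_ea_{ei}a_{ej}^\top$ and $J_{ij}=\mathbb E_\pi\hat J_{ij}$, so that $J_{ii}=J_i$. Taylor expansion and $g_i+J_iu_i=0$ give

$$
\nabla_{z_i}\ell(\theta^\circ)=(\hat J_{ii}-J_i)u_i+\sum_{j\ne i}(\hat J_{ij}-J_{ij}+W_{ij}I_r)u_j+\sum_{j\ne i}J_{ij}u_j+O\Big(D|u_i|^2+\sum_j\Xi_{ij}|u_j|^2\Big).
$$

We sum the squared norm of each term over $i$.

- The first contributes at most $Cn$, by Cauchy–Schwarz and the fourth-moment bounds.
- The second contributes at most $CD\|U\|_{\rm F}^2\le Cn$, by Lemma 1(ii).
- For the third, apply (A.4) to the rows of $nJ_{ij}/D$ with $t=C\rho_i$. The contribution is at most $CD\zeta+Cd_2\sum_i\rho_i^2\le CD\zeta$.
- The last contributes at most $CD^2\sum_i|u_i|^4\le Cn$, since $\|\Xi\|\le CD$.

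The total is at most $CD\zeta$.

For an intercept, put $\hat k_j=\sum_{e\in\Omega_m,e\ni j}\hat w_ea_{ej}$ and $x_j=\sum_{e\in\Omega_m,e\ni j}\chi_e$. Then

$$
\partial_{\beta_m}\ell(\theta^\circ)=\sum_{e\in\Omega_m}\xi_e+\sum_j(\mathbb E_\pi\hat k_j)^\top u_j+\sum_j(\hat k_j-\mathbb E_\pi\hat k_j)^\top u_j+O\Big(\sum_jx_j|u_j|^2\Big).
$$

The first and third terms are $O(\sqrt{nD_m\zeta})$ by Lemma 1(i) and (A.3). So is the second, by (A.4) with $f_j=\mathbb E_\pi\hat k_j/D_m$. Centering $x_j$ bounds the last by $CnD_m/D+C\sqrt{nD_m}\sqrt n/D\le C\sqrt{nD_m\zeta}$. ∎

**Lemma 3.** *For each $M\ge L+1$ there are $a,\gamma,C_M>0$ such that the following holds w.h.p. for large $K$. If $\theta=\theta^\circ+\Delta$, with $\Delta=(H,b)$, has all $|z_i|\le M$ and all $|b_m|\le M$, then*

$$
\|\nabla\ell(\theta)-\nabla\ell(\theta^\circ)\|_*\le C_M\|\Delta\|_D.
$$

*If also $\|H\|_{\rm F}^2\le an$ and $Z^{\circ\top}H$ is symmetric, then*

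$$
\langle\nabla\ell(\theta)-\nabla\ell(\theta^\circ),\Delta\rangle\ge\gamma\|\Delta\|_D^2,\qquad 
\ell(\theta)-\ell(\theta^\circ)\ge\frac\gamma4\|\Delta\|_D^2-C_M\zeta .
$$

*Proof.* On the stated region, the Hessian form in a direction $(H,b)$ is at most $C_M\sum_e\chi_e(b_m^2+\sum_{i\in e}|h_i|^2)$ in absolute value. The first claim follows from (A.2).

We next bound the population curvature. Write $h_i=\bar h+h_i'$ with $\sum_ih_i'=0$. For independent uniform indices $I_1,\dots,I_m$, let

$$
X=b_m+\kappa_m(m-1)\sum_k\bar h^\top z^*_{I_k}+\kappa_m\sum_{k<k'}\big(h_{I_k}'^\top z^*_{I_{k'}}+h_{I_{k'}}'^\top z^*_{I_k}\big).
$$

On distinct indices, $X$ equals $l_e(\Delta)$. The summands are orthogonal, so

$$
\mathbb EX^2\ge b_m^2+c|\bar h|^2+cn^{-2}\|H'Z^{*\top}+Z^*H'^\top\|_{\rm F}^2 .
$$

The last squared norm equals $2\|H'Z^{*\top}\|_{\rm F}^2+2\operatorname{tr}\{(Z^{*\top}H)^2\}$. It is therefore at least

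$$
2c_1n\|H'\|_{\rm F}^2-\|Z^{*\top}H-H^\top Z^*\|_{\rm F}^2 .
$$

Symmetry of $Z^{\circ\top}H$ bounds the subtracted term by $4\|U\|_{\rm F}^2\|H\|_{\rm F}^2\le C(n/D)\|H\|_{\rm F}^2$. Tuples with a repeated index contribute $O\{n^{-2}(\|H\|_{\rm F}^2+nb_m^2)\}$ to $\mathbb EX^2$. Summing over orders and using Lemma 1(iii), we get

$$
\sum_e\hat w_el_e(\Delta)^2\ge c\|\Delta\|_D^2 .
$$

Let $l_e^\circ=\langle\nabla\eta_e(\theta^\circ),\Delta\rangle$. Since $|l_e^\circ-l_e(\Delta)|\le CK^{-1/2}\sum_{i\in e}|h_i|$, the same lower bound holds for $l_e^\circ$.

Put $q_e=s_e(H)$, so that $\eta_e(\theta)-\eta_e(\theta^\circ)=l_e^\circ+q_e$. By the mean value theorem,

$$
\langle\nabla\ell(\theta)-\nabla\ell(\theta^\circ),\Delta\rangle=\sum_e\tilde w_e(l_e^\circ+q_e)(l_e^\circ+2q_e)+2\sum_e\ell_e'(\delta_e(\theta^\circ))q_e,
$$

where $\hat w_e/C_M\le\tilde w_e\le C_M\hat w_e$. Use $(x+q)(x+2q)\ge x^2/2-3q^2$. By (A.2),

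$$
\sum_e\chi_eq_e^2\le C\sum_{i,j}\Xi_{ij}|h_i|^2|h_j|^2\le C_M(aD+\sqrt D)\|H\|_{\rm F}^2 .
$$

The sum involving $\ell'_e$ is at most $C(\|W\|+K^{-1/2}D)\|H\|_{\rm F}^2$ in absolute value. Taking $a$ small and $K$ large proves the second claim. The third follows by integrating along the segment and applying Lemma 2. ∎

### A.3 Localization

Call an order *rich* if $D_m\ge\sqrt K\log n$, and *poor* otherwise. Order two is rich, and the rich orders carry at least half of $D$.

**Lemma 4.** *Let $\tau=K^{-1/8}$. W.h.p., every $\theta$ with $\ell(\theta)\le n$, centered or not, has the following properties.*

*(i) After an orthogonal map, all but $C\tau^2n$ nodes satisfy $|z_j-z_j^*|\le C\tau$.*

*(ii) $|\beta_m-\beta_m^*|\le C\tau$ for every rich order.*

*(iii) $\max_i|z_i|\le C\log n$ and $\max_m|\beta_m|\le n^C$.*

*Proof.* We begin with a likelihood-ratio bracketing argument as in Wong and Shen (1995). Fix $m$, and let $\sigma_e(\theta)=\operatorname{logit}^{-1}\{\eta_e(\theta)-\log\pi_e\}$. Partition the parameter space by comparing each $\sigma_e(\theta)$, $e\in\Omega_m$, with the multiples of $n^{-2m}$ in $(0,1)$. Each comparison is the sign of a quadratic polynomial in $nr+1$ variables. A family of $N\ge k$ quadratics in $k$ variables has at most $(CN/k)^k$ sign patterns (Warren 1968; Pollack and Roy 1993). Hence there are at most $\mathrm e^{Cn\log n}$ cells.

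The squared Hellinger distance between Bernoulli$(\sigma_e)$ and Bernoulli$(\sigma_e(\theta))$ is at least $c\sigma_e(1-\sigma_e)\min(\delta_e^2,1)$. Thus, for every $\theta$ in a cell,

$$
\mathbb E_\pi\sup_{\rm cell}\mathrm e^{-\ell_e/2}\le1-cw_e\min\{\delta_e(\theta)^2,1\}+2n^{-m}.
$$

Markov's inequality and a union bound give, w.h.p. and for all $\theta$,

$$
\sum_{e\in\Omega_m}\ell_e(\delta_e)\ge c\sum_{e\in\Omega_m}w_e\min(\delta_e^2,1)-Cn\log n.\tag{A.5}
$$

The same holds if the candidates containing any one node are omitted from both sums. Consequently, when $\ell(\theta)\le n$, at most a fraction $C\tau^2$ of the candidates of a rich order have $|\delta_e|>\tau$. Call those candidates bad.

(i) Draw three blocks of $r+1$ nodes at random. For block $k$, let $X_k$ be the $r\times r$ matrix whose rows are the differences between its last $r$ positions and its first. Define $X_k^*$ likewise from $Z^*$.

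By (A.1), a fraction $c_0$ of the true positions lie at distance at least $c_0$ from any given affine hyperplane. So with probability at least $c$, all three $X_k^*$ have inverses of norm at most $C$. By Markov's inequality we can fix such blocks with three further properties: their nodes are distinct, they contain no bad pair, and at most $C\tau^2n$ nodes form a bad pair with a node of the first block.

Taking double differences of the $\eta_{\{i,j\}}$ gives $X_kX_{k'}^\top=X_k^*X_{k'}^{*\top}+O(\tau)$ for $k\neq k'$. Therefore

$$
X_1X_1^\top=X_1X_2^\top(X_3X_2^\top)^{-1}X_3X_1^\top=X_1^*X_1^{*\top}+O(\tau).
$$

By polar decomposition, $X_1=X_1^*+O(\tau)$ after an orthogonal map. A node $j$ outside the first block and with no bad pair to it satisfies $X_1z_j=X_1^*z_j^*+O(\tau)$. This proves (i).

(ii) Evaluate $\delta_e$ on a candidate that is not bad and consists of nodes satisfying (i).

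(iii) By (A.1), Chernoff's bound and a finite net of directions, the following holds w.h.p. For every $i$ and every unit $v$, at least $cn$ nodes $j$ have $A_{\{i,j\}}=0$ and $v^\top z_j^*\ge c_0/2$.

Take $v=z_i/|z_i|$. By (i) and (ii), at least half of these pairs each contribute at least $c|z_i|-C\log n$ to (2). On the other hand, every term of (2) is nonnegative, and each is at most $C\log n$ at $\theta^*$. Applying (A.5) to the higher orders, and to order two with node $i$ omitted, shows that the pairs containing $i$ contribute at most $Cn\log n$ to (2). Hence $|z_i|\le C\log n$.

Finally, each order w.h.p. has a present hyperedge and a selected absent one. Their terms in (2) are at most $\widehat\ell(\theta)\le n^C$, which bounds $\beta_m$ from both sides. ∎

### A.4 Global Growth of the Loss

Put $R_m=\max(\bar\pi_m/\varrho_m,\varrho_m/\bar\pi_m)$. The function $\ell_e$ is unchanged by the substitution

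$$
(A_e,N_e,\sigma_e,\delta)\mapsto(N_e,A_e,1-\sigma_e,-\delta).
$$

Make this substitution for the orders with $\bar\pi_m<\varrho_m$. Set $\varsigma_m=-1$ for those orders and $\varsigma_m=1$ for the others. Then $\sigma_e\asymp1/R_m$ and $1-\sigma_e\asymp1$, and $x_e:=\mathbb E_\pi A_e\asymp w_e$. For $\lambda\in(0,1/2]$, define $\Psi_e=\Psi_e(y,h)$ by

$$
\mathbb E_\pi\sup_{y\le\delta\le y+h}\mathrm e^{-\lambda\ell_e(\delta)}=1+\lambda x_e\Psi_e .
$$

**Lemma 5.** *(a) $\Psi_e\le\min(\mathrm e^h,C\sqrt{R_m})$.*

*(b) $\Psi_e\le-c$ if $|y|\ge1/2$ and $h\le c$.*

*(c) For every $\Lambda>0$ there are $\lambda$ and $y_0$ such that $\Psi_e\le-\Lambda\min(\mathrm e^y,R_m)^{1/2}$ whenever $y\ge y_0$ and $h\le y/2$.*

*Proof.* Drop the subscripts. Let $\psi(\delta)=1/(1-\sigma+\sigma\mathrm e^\delta)$ and $\varphi(\delta)=\mathrm e^\delta\psi(\delta)$. Then $\varphi$ increases, $\psi$ decreases, and $\sigma\varphi+(1-\sigma)\psi=1$. Since $(x^\lambda-1)/\lambda$ increases with $\lambda$,

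$$
\Psi=\frac{\varphi(y+h)^\lambda-1}\lambda+\frac{1-\sigma}\sigma\,\frac{\psi(y)^\lambda-1}\lambda\le2\sqrt{\varphi(y+h)}-1-\varphi(y).\tag{A.6}
$$

Part (a) follows from $\varphi(y+h)\le\min\{\mathrm e^h\varphi(y),1/\sigma\}$.

For (b), the right side of (A.6) is at most $-(\sqrt{\varphi(y)}-1)^2+2(\mathrm e^{h/2}-1)\sqrt{\varphi(y)}$, and $|\log\varphi(y)|\ge c$.

For (c), put $t=\min(\mathrm e^y,R)$. Then $\varphi(y)\asymp t$ and $\varphi(y+h)\le Ct^{3/2}$. So $\Psi\le Ct^{3/4}-ct\le-\Lambda\sqrt t$ once $t\ge t_0(\Lambda)$.

If $y_0\ge\log t_0$, only the case $R<t_0$ remains. There the first term of $\Psi$ is at most $C\sqrt{t_0}$. For large $y_0$, the second is at most $c\{(Ct_0\mathrm e^{-y_0})^\lambda-1\}/\lambda$. This can be made arbitrarily negative by taking $y_0$ large and then $\lambda$ small. ∎

The next result is the main step.

**Proposition A.** *There is a constant $M$ such that, w.h.p., every $\theta$ with $\ell(\theta)\le n$ satisfies*

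$$
\ell(\theta)-\ell(\theta^\circ)+C\zeta\ge c\Big[\frac{D}{\log^2D}\operatorname{dist}^2(Z,Z^\circ)+D|S|+n\sum_mD_m\min\{(\beta_m-\beta_m^*)^2,1\}\Big],
$$

*where $S=\{i:|z_i|>M\}$.*

*Proof.* We choose a large $\Lambda$, then $\lambda$ and $y_0$ from Lemma 5, then a large $M$, then a small $\alpha$, and finally $K$.

*Step 1: resetting the large coordinates.* Apply to $Z$ an orthogonal map minimizing $\sum_{i\notin S}|z_i-z_i^\circ|^2$. Let $\mathcal M'=\{m:|\beta_m-\beta_m^*|>1\}$, which contains only poor orders by Lemma 4. Obtain $\theta'$ from $\theta$ by resetting $z_i$ to $z_i^\circ$ for $i\in S$, and $\beta_m$ to $\beta_m^*$ for $m\in\mathcal M'$.

Write $\theta'-\theta^\circ=\Delta=(H,b)$. The choice of map makes $Z^{\circ\top}H$ symmetric. Lemma 4 and (A.3) give $|S|+\|H\|_{\rm F}^2\le o_Kn$. By Lemma 3,

$$
\ell(\theta')-\ell(\theta^\circ)\ge\tfrac\gamma4\|\Delta\|_D^2-C\zeta.\tag{A.7}
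$$

Let $T=S\cup\{i:|h_i|>\alpha\}$. Then

$$
|T|\le|S|+\alpha^{-2}\|H\|_{\rm F}^2\le o_Kn.\tag{A.8}
$$

Let $\mathcal E$ consist of the candidates that meet $S$ or have order in $\mathcal M'$. The losses at $\theta$ and $\theta'$ agree outside $\mathcal E$.

*Step 2: the loss of $\theta'$ on $\mathcal E$.* Consider the candidates that have two nodes in $T$, or have poor order and meet $T$. By (A.2), their total $\chi$-weight is at most $o_KD|T|$, and on them $|\delta_e(\theta')|\le C_M$. Every other member of $\mathcal E$ has $|\delta_e(\theta')|\le C\alpha$. Hence

$$
\sum_{e\in\mathcal E}\ell_e(\delta_e(\theta'))\le C\alpha\Big(D|S|+n\sum_{m\in\mathcal M'}D_m\Big)+o_KD|T|.\tag{A.9}
$$

*Step 3: the loss of $\theta$ on $\mathcal E$.* Define $\bar\theta$ by rounding the intercepts, and the positions in $T$, to a fixed grid with error at most $\alpha$. Put $\bar z_j=z_j^*$ for $j\notin T$. Call $(S,T,\mathcal M',\bar\theta)$ the label of $\theta$. By Lemma 4(iii), there are at most $n^{C(k+1)}$ possible labels with $|T|=k$.

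Every node has $|z_j-\bar z_j|\le2\alpha$. For $i\in S$, let $t_i=|\bar z_i|\in[M-1,C\log n]$. Assign each candidate meeting $S$ to a node $i\in e\cap S$ with largest $t_i$. Then $\varsigma_m\delta_e(\theta)$ lies in an interval $[y_e,y_e+h_e]$ that is centered at $\varsigma_m\delta_e(\bar\theta)$ and determined by the label. Its length is $h_e=C\alpha t_i$ if $e$ is assigned to $i$, and $h_e=C\alpha M$ if $e$ avoids $S$. We bound $\sum_{\mathcal E}x_e\Psi_e(y_e,h_e)$ in three parts.

First, take a rich order $m$ and a node $i\in S$. By (A.1) and (A.8), at least $cn^{m-1}$ candidates consist of $i$ and nodes $j\notin T$ with $\varsigma_m\bar z_i^\top z_j^*\ge c_0t_i$. They satisfy $y_e\ge c_2t_i\ge y_0$ and $h_e\le y_e/2$, for a constant $c_2$ independent of $\Lambda$ and $M$.

Put $G_{im}=\min(\mathrm e^{c_2t_i},R_m)^{1/2}\ge1$. Lemma 5(c) gives $\Psi_e\le-\Lambda G_{im}$ for these candidates. Lemma 5(a) gives $\Psi_e\le CG_{im}$ for all others assigned to $i$. The total is at most

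$$
(C-c\Lambda)D_mG_{im}\le-D_mG_{im}.
$$

Since $R_2=n/d_2$, the rich orders together contribute at most $-c\Gamma_i$, where

$$
\Gamma_i=D+\min(d_2\mathrm e^{c_2t_i/2},\sqrt n).
$$

Second, by Lemma 5(a), the poor candidates assigned to $i$ contribute at most $C\sqrt K\log n\cdot\mathrm e^{C\alpha t_i}$. This is $o_K\Gamma_i$, because $d_2\ge K\log n$ and $\mathrm e^{C\alpha t_i}\le\min(\mathrm e^{c_2t_i/2},n^{1/4})$.

Third, take $m\in\mathcal M'$ and the candidates avoiding $S$. A fraction $o_K$ of them meet $T$, and these have $\Psi_e\le C$. The rest have $|y_e|\ge1/2$, so $\Psi_e\le-c$ by Lemma 5(b). The total is at most $-cnD_m$.

For each label and order, apply Markov's inequality to $\prod_e\sup\mathrm e^{-\lambda\ell_e}$, whose mean is at most $\exp(\lambda\sum_ex_e\Psi_e)$. A union bound over labels gives, w.h.p. and simultaneously for all $\theta$ under consideration,

$$
\sum_{e\in\mathcal E}\ell_e(\delta_e(\theta))\ge c\sum_{i\in S}\Gamma_i+cn\sum_{m\in\mathcal M'}D_m-C\lambda^{-1}(|T|+1)\log n.\tag{A.10}
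$$

*Step 4: conclusion.* Combine (A.7), (A.9) and (A.10). Since $\log n\le D/K$, the terms involving $|T|$ total $o_KD|T|$, and (A.8) absorbs them. Thus

$$
\ell(\theta)-\ell(\theta^\circ)+C\zeta\ge c\Big(\|\Delta\|_D^2+\sum_{i\in S}\Gamma_i+n\sum_{m\in\mathcal M'}D_m\Big).
$$

We have $\Gamma_i\ge D$ and $\operatorname{dist}^2(Z,Z^\circ)\le\|H\|_{\rm F}^2+C\sum_{i\in S}t_i^2$. It remains to show that $\Gamma_i\ge cDt_i^2/\log^2D$.

This is clear if $t_i\le C'\log D$. Otherwise, for large $C'$, the bound $t_i\le C\log n$ forces $D\le n^{1/4}$. Then both $\mathrm e^{c_2t_i/2}$ and $\sqrt n$ exceed $cDt_i^2$. ∎

### A.5 Proofs of Theorem 1, Proposition 2 and Corollary 1

We need an alignment inequality. If the symmetric part $\Sigma$ of $X^\top Y$ satisfies $\Sigma\succeq cnI_r$, then

$$
\operatorname{dist}^2(X,Y)\ge\|X-Y\|_{\rm F}^2-\frac Cn\|X^\top Y-Y^\top X\|_{\rm F}^2.\tag{A.11}
$$

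Indeed, $\|XO-Y\|_{\rm F}^2=\|X-Y\|_{\rm F}^2-2\langle O-I,X^\top Y\rangle$, and

$$
-2\langle O-I,\Sigma\rangle=\langle(O-I)(O-I)^\top,\Sigma\rangle\ge cn\|O-I\|_{\rm F}^2 .
$$

Completing the square with the skew part gives (A.11).

**Proof of Theorem 1.** The centered parameters with $\ell\le0$ form a nonempty compact set by Lemma 4(iii), so a minimizer $\widehat\theta$ exists. By (A.4), centering $\theta^\circ$ moves it by at most $C\sqrt\zeta$ in $\|\cdot\|_D$. Lemmas 2 and 3 therefore give $\ell(\widehat\theta)\le\ell(\theta^\circ)+C\zeta$.

Proposition A now yields (5), together with

$$
D|S|\le C\zeta,\qquad\operatorname{dist}^2(\widehat Z,Z^\circ)\le C\,\frac nD\Big(\frac1D+\frac{\log n}n\Big)\log^2D=o(n/D).\tag{A.12}
$$

With (A.3), this proves (4). Remark 1 also follows from Proposition A, since Lemmas 2 and 3 give $\ell(\theta^*)-\ell(\theta^\circ)\le Cn$.

For (6), note that (A.4) gives $\|Z^{*\top}U\|_{\rm F}^2\le Cn\zeta/D$. By (A.11) and (A.12),

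$$
\operatorname{dist}^2(\widehat Z,Z^*)=\|U\|_{\rm F}^2+o(n/D).
$$

Replacing $J_i$ by $J_i^*$ changes $\|U\|_{\rm F}^2$ by at most $CD^{-2}\sum_i\rho_i|g_i|^2\le Cn/(D\sqrt{d_2})$. The result is

$$
Q=\sum_{e,f}Q_{ef}\xi_e\xi_f,\qquad Q_{ef}=\sum_{i\in e\cap f}a_{ei}^\top(J_i^*)^{-2}a_{fi}.
$$

The coefficients are nonrandom, and $|Q_{ef}|\le C|e\cap f|/D^2$. By (3),

$$
\sum_eQ_{ee}w_e=\sum_i\operatorname{tr}\{(J_i^*)^{-2}J_i\}=V+o(n/D).
$$

List the order-two candidates first. Then $\xi_e$ and $\xi_e^2-w_e$ are martingale differences, with conditional variances at most $CD_m/n^{m-1}$. Hence

$$
\mathbb E\Big(Q-\sum_eQ_{ee}w_e\Big)^2\le C(nD+nD^2)/D^4=o(n^2/D^2).
$$

Since $V\asymp n/D$, this proves (6). ∎

**Proof of Proposition 2.** Apply the preceding results with $\mathcal M=\{2\}$. They show that $\widetilde Z$ exists and that $\operatorname{dist}^2(\widetilde Z,Z^*)\le Cn/d_2$. If $d_2\ge n^{2/3}$, then $S$ is empty by (A.12), so the rows are bounded.

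Suppose that $d_2<n^{2/3}$. Let $\tilde p_{ij}$ be the fitted probabilities, and let $t=\max_j|\tilde z_j|\le C\log n$. At a centered minimizer, the vector $\sum_{j\ne i}(\tilde p_{ij}-A_{ij})\tilde z_j$ is the same for all $i$. The intercept equation gives $\sum\tilde p_{ij}=\sum A_{ij}\le Cnd_2$. Averaging over $i$ shows that the common vector has norm at most $Cd_2t$.

Choose $i$ with $|\tilde z_i|=t$, and take the inner product with $v=\tilde z_i/t$. The terms involving $A_{ij}$ total $O(d_2t)$ by (A.2). So do the terms $\tilde p_{ij}v^\top\tilde z_j$ with $v^\top\tilde z_j<0$, because for them $\tilde p_{ij}\le C\varrho_2$. By (A.1) and Lemma 4, the remaining terms total at least $cn\min(1,\varrho_2\mathrm e^{ct})$. Thus

$$
\min(n,d_2\mathrm e^{ct})\le Cd_2t .
$$

Since $d_2t=o(n)$, this forces $t\le C$.

Now align $\widetilde Z$ with $Z^*$, and put $\rho_j=C(|\tilde z_j-z_j^*|+d_2^{-1/2})$. All exponentials in (1) are bounded above and below, so $q_m\asymp n^{-m}$. Passing from $Z^*$ to $\widetilde Z$ changes each exponent by at most $C\sum_{j\in f}|\tilde z_j-z_j^*|$. It changes the logarithm of the denominator by at most $Cn^{-1}\sum_j|\tilde z_j-z_j^*|\le Cd_2^{-1/2}$. Finally, $\log(1-\mathrm e^{-x})$ is 1-Lipschitz in $\log x$. This gives (3). ∎

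**Proof of Corollary 1.** Put $x=B_mq_m(e;Z^*)\asymp p_eB_m/\mu_m$. Under $\pi^*$, sampling removes the fraction $p_e/(\mathrm e^x-1+p_e)$ of the weight $p_e(1-p_e)$. This fraction is at most $C\mu_m/B_m$, which proves the first claim. It is at least $c$ when $B_m=O(\mu_m)$. In that case $F_i-J_i^*\succeq cd_mI_r$, which proves the second. ∎

### A.6 Proof of Theorem 2

We use the van Trees argument (Gill and Levit 1995). Let $\Pi$ be the orthogonal projection onto

$$
\{H:\mathbf 1^\top H=0,\ Z^{*\top}H\text{ symmetric}\}.
$$

The orthogonal complement consists of the matrices $\mathbf 1v^\top+Z^*\Upsilon$ with $\Upsilon$ skew-symmetric. It has bounded dimension, and its unit elements have rows of norm $O(n^{-1/2})$. Hence $\Pi$ increases the largest row norm by at most a constant factor.

Let $X$ have independent entries with density $t^{-1}\cos^2\{\pi x/(2t)\}$ on $[-t,t]$, where $t=cd^{-1/3}$. Put $H=\Pi X$. For small $c$, the matrix $Z=Z^*+H$ lies in $\mathcal N$.

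We first remove the orthogonal map from the loss. Align $\bar Z$ with $Z^*$, so that $Z^{*\top}\bar Z$ is symmetric. There are two cases.

- If $\|\bar Z-Z^*\|_{\rm F}>2d^{-1/3}\sqrt n$, put $\bar H=0$. Then $\operatorname{dist}(\bar Z,Z)\ge d^{-1/3}\sqrt n\ge\|\bar H-H\|_{\rm F}$.
- Otherwise put $\bar H=\bar Z-Z^*$. Then $\bar Z^\top Z-Z^\top\bar Z=(\bar H-H)^\top H-H^\top(\bar H-H)$, and (A.11) applies.

In both cases,

$$
\operatorname{dist}^2(\bar Z,Z)\ge(1-Ct^2)\|\bar H-H\|_{\rm F}^2 .
$$

Let $\mathcal S$ be the gradient in $X$ of the joint log density of $X$ and the data, and let $G=\operatorname{diag}(F_i^{-1})$. Integration by parts gives $\mathbb E\langle\bar H-H,G\mathcal S\rangle=\operatorname{tr}(G\Pi)$. By Cauchy–Schwarz,

$$
\mathbb E\|\bar H-H\|_{\rm F}^2\ge\frac{\{\operatorname{tr}(G\Pi)\}^2}{\operatorname{tr}\{G(\Pi\bar F\Pi+\pi^2t^{-2}I)G\}},
$$

where $\bar F$ is the prior mean of the Fisher information for $Z$.

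We have $\|G\|\le C/d$ and $\|\bar F\|\le Cd$. The diagonal blocks of $\bar F$ are $F_i+O(td)$. Since $I-\Pi$ has bounded rank, deleting $\Pi$ changes either trace by $O(1/d)$. As $V_{\rm full}\asymp n/d$, the ratio is at least

$$
V_{\rm full}\,\frac{(1-C/n)^2}{1+Ct+C/(t^2d)+C/n}.
$$

The supremum over $\mathcal N$ is at least the prior mean, and the theorem follows. ∎

### A.7 Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Apart from a sum over $E^+$, we need $\sum_{e\in\Omega_m}p_e(\theta)$ and, for each $i$, the vector $\sum_{e\in\Omega_m,e\ni i}p_e(\theta)\sum_{j\in e\setminus\{i\}}z_j$.

The scores lie in a fixed interval. For every real $\beta_m$, the function $x\mapsto\operatorname{logit}^{-1}(\beta_m+x)$ is analytic and bounded by one on $|\operatorname{Im}x|\le\pi/2$. Its Chebyshev interpolant of degree $k$ on that interval therefore has error at most $C\mathrm e^{-ck}$ (Trefethen 2013, Theorem 8.2). Take $k=C\log n$.

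Each summand then becomes a polynomial of degree $O(\log n)$ in the $mr$ coordinates of its nodes, with $O(\log^{mr}n)$ monomials. Consider the sum of one monomial over ordered tuples of distinct nodes. By inclusion–exclusion over coincidences among the indices, it is a fixed polynomial in power sums $\sum_jz_j^{\mathbf a}$, where $\mathbf a$ is a multi-index of degree $O(\log n)$.

All these power sums cost $n\log^Cn$ operations. When one node is fixed at $i$, subtract $z_i^{\mathbf a}$ from each of them. This costs $\log^Cn$ operations per node. ∎

**Proof of Theorem 3.** Here $\pi_e=1$, so $D_m=d_m$ and $D=d$. W.h.p., $\big||E_m^+|-\mu_m\big|\le C\sqrt{\mu_m\log n}$. Fix a small constant $\tau$.

*Step 1.* Let $A$ be the order-two adjacency matrix. Put $\Theta=\beta_2^*\mathbf 1\mathbf 1^\top+\kappa_2Z^*Z^{*\top}$, and let $P=\operatorname{logit}^{-1}\Theta$ entrywise. Lemma 1 gives $\|A-P\|\le C\sqrt{d_2}$.

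Rounding the true positions at mesh $\tau$ gives a matrix $P_0$ of rank at most $k=\lceil(C/\tau)^r\rceil$ with $\|P-P_0\|_{\rm F}\le C\tau d_2$. The $(2k+1)$th singular value of $A$ is therefore at most $C\tau d_2/\sqrt k+C\sqrt{d_2}$.

Randomized subspace iteration, with $4k$ Gaussian vectors and $C\log n$ multiplications by $A$, returns in factored form a matrix $\widehat P$ of rank at most $4k$. W.h.p., $\|A-\widehat P\|$ is at most twice that singular value (Halko et al. 2011, Theorems 9.2 and 10.6, with Markov's inequality). Hence, for large $n$,

$$
\|\widehat P-P\|_{\rm F}\le\sqrt{5k}\,\|\widehat P-P\|+\|P-P_0\|_{\rm F}\le C\tau d_2 .
$$

Let $\hat\varrho=|E_2^+|/\binom n2$. Write $\widehat P=\hat\varrho XY^\top$ with $X^\top X=nI$, so that $\|Y\|_{\rm F}^2\le Cn$. Put $\Lambda=\sqrt k/\tau$. Set to zero the rows of $X$ and $Y$ that are longer than $\Lambda$, which is a fraction $O(\tau^2)$ of them. Round the other rows to a grid with error at most $\Lambda^{-2}$.

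Clip the entries of the resulting product to $[\hat\varrho/C,\min(C\hat\varrho,1-1/C)]$, an interval containing every $P_{ij}$, and take logits. On this interval the logit has bounded oscillation and Lipschitz constant $O(1/\hat\varrho)$. The outcome $\widehat\Theta$ thus satisfies $\|\widehat\Theta-\Theta\|_{\rm F}\le C\tau n$.

The matrix $\widehat\Theta$ has $O(1)$ distinct rows and columns. So in $O(n)$ operations we can double-center it, symmetrize it, divide by $\kappa_2$, and find the best positive semidefinite approximation $Z^0Z^{0\top}$ of rank at most $r$. Lemma 5.4 of Tu et al. (2016) states that

$$
\operatorname{dist}^2(Z^0,Z^*)\le\frac{\|Z^0Z^{0\top}-Z^*Z^{*\top}\|_{\rm F}^2}{2(\sqrt2-1)\lambda_{\min}(Z^{*\top}Z^*)}.
$$

The right side is at most $C\tau^2n$. Projecting the rows onto the ball of radius $L+1$ does not increase the error.

*Step 2.* Suppose that $Z$ has bounded rows and $|\beta_m-\beta_m^*|\le1$. Then $\log\sum_{e\in\Omega_m}p_e(Z,\beta_m)$ has derivative of order one in $\beta_m$. Also

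$$
\sum_{e\in\Omega_m}p_e(Z^0,\beta_m^*)=\{1+O(\tau)\}|E_m^+| .
$$

So $|\beta_m^0-\beta_m^*|\le C\tau$. Bisection on a bounded interval around $\log\{|E_m^+|/\binom nm\}$ finds the root to any polynomial accuracy with $O(\log n)$ uses of Proposition 1.

*Step 3.* Replace the weights $D$ and $nD_m$ in $\|\cdot\|_D$ by the comparable weights $|E^+|/n$ and $|E_m^+|$. In this norm, the update is a projected gradient step of size $s$. The constraint set is convex and contains $\theta^\circ$, and the exact update commutes with orthogonal maps.

Let $\varepsilon_t$ be the distance from the optimally aligned $t$th iterate to $\theta^\circ$. Optimal alignment gives the symmetry required by Lemma 3, which we use with $M=L+2$. As long as $\|H\|_{\rm F}^2\le an$, Lemmas 2 and 3 give

$$
\varepsilon_{t+1}\le(1-cs+Cs^2)^{1/2}\varepsilon_t+C\sqrt\zeta .
$$

The last term also covers the error from Proposition 1. Choose $s$ so that the factor is below one. Since $\varepsilon_0\le C\tau\sqrt{nd}$ and $\zeta=o(nd)$, the condition on $H$ persists by induction when $\tau$ is small. After $C\log n$ steps, $\varepsilon_t^2\le C\zeta$.

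*Step 4.* By (A.4), centering preserves this bound. So w.h.p.

$$
\operatorname{dist}^2(\check Z,Z^\circ)\le C\zeta/d.\tag{A.13}
$$

With (A.3), this gives the high-probability bound on the positions.

The output always has bounded rows, and $\mathbb E\|U\|_{\rm F}^2=V_{\rm full}$ exactly. Taking the failure exponent larger than $\max\mathcal M$, we obtain

$$
\{\mathbb E\operatorname{dist}^2(\check Z,Z^*)\}^{1/2}\le V_{\rm full}^{1/2}+C(\zeta/d)^{1/2}.
$$

Since $V_{\rm full}\asymp n/d$, this is the stated risk bound.

For the intercepts, align $\check Z$ as in (A.13) and write $\check Z=Z^*+H$. Taylor expansion gives

$$
\frac1{\mu_m}\sum_{e\in\Omega_m}p_e(\check Z,\beta_m^*)=1+\frac1n\sum_jf_j^\top h_j+O(\|H\|_{\rm F}^2/n),
$$

with bounded nonrandom $f_j$. By (A.3), (A.4) and (A.13), the right side is $1+O\{\sqrt{\zeta/(nd)}\}$. The argument of Step 2 then gives $|\check\beta_m-\beta_m^*|\le C(\sqrt{\log n/\mu_m}+1/d)$.

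Finally, the algorithm makes $O(\log n)$ passes over $E^+$ and $O(\log n)$ uses of Proposition 1, which gives the running time. ∎
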